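# The Margin of Gaussian Unlabeled Sensing: Swaps and Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

*Unlabeled sensing* asks for a signal from $m$ linear measurements listed in an unknown order. Least squares is known to be locally stable when the noise is small in terms of the *margin*, the least angle between the measurements and a competing permuted subspace. Estimating the margin was left open. We determine it, including the leading constant, for a Gaussian matrix and a fixed $k$-sparse signal in $\mathbb R^n$. We assume that $k/m\to\alpha<1$, that $n$ is at most polynomial in $m$ and, if $k<n$, that no non-zero entry of the signal is very small. The margin is the smaller of a random term, caused by one swap, and a deterministic packing term. For $k=n$ it is $m^{-\max\{5/2,\,1/(1-\alpha)\}+o(1)}$, with a phase transition at $\alpha=3/5$. It follows that the known bound on the relative noise can be enlarged to the order of its square root, and no further. For Gaussian noise we find the threshold at which least squares recovers the permutation and support. When $k=n$, this is a signal-to-noise ratio of $m^{\max\{4,\,2/(1-\alpha)\}+o(1)}$. Finally, for typical signals, no matrix whose permuted subspaces are distinct beats the packing term by more than a factor $2+o(1)$.

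## 1. Introduction

A linear system can remain solvable after the order of its right-hand side has been lost. Unnikrishnan et al. (2018) showed that $2n$ generic measurements in an unknown order determine every vector of $\mathbb R^n$. In *Homomorphic Sensing: Sparsity and Noise*, Peng et al. (2021) showed that $2k$ suffice for $k$-sparse vectors, and they also considered noise. The data are then

$$\bar y=y+\epsilon,\qquad y=\Pi^*Ax^*,\tag{1}$$

where $A\in\mathbb R^{m\times n}$ is known, $\Pi^*$ is an unknown element of the set $\mathcal S_m$ of permutation matrices, and $x^*$ is supported in a set $K^*$ of size $k$. Write $A_K$ for the columns indexed by $K$ and $R(\cdot)$ for the column space. Least squares selects

$$(\hat\Pi,\hat K)\in\operatorname*{argmin}_{\Pi\in\mathcal S_m,\ |K|=k}\ \operatorname{dist}\big(\bar y,R(\Pi A_K)\big)\tag{2}$$

and regresses $\bar y$ on $\hat\Pi A_{\hat K}$. Ordinary unlabeled sensing is the case $k=n$.

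Let the *margin* $\theta$ be the least angle between $y$ and a subspace $R(\Pi A_K)$ that does not contain $y$. For $k=n$, the stability theorem of Peng et al. (2021) requires

$$\|\epsilon\|<\|y\|\,(1-\cos\theta),\tag{3}$$

whose role is to make (2) select a subspace containing $y$. Peng & Tsakiris (2021) give the same condition with an extra factor $1/2$. Peng et al. (2021) end by proposing a high-probability estimate of the right-hand side of (3). We give that estimate, and we determine how far (3) can be improved. We first review related work.

**Random noise.** Let $A$ be Gaussian, and let the noise entries be independent Gaussians of variance $\|x^*\|^2/\mathrm{SNR}$. For $k=n$, Pananjady et al. (2018) proved that (2) finds $\Pi^*$ once $\log\mathrm{SNR}$ exceeds a large constant multiple of $\frac m{m-n}\log m$. Lufkin et al. (2024) found the sharp exponent, $\mathrm{SNR}=m^{4+o(1)}$, under the assumption $n=o(m)$. Detecting the linear relation and estimating $x^*$ approximately are different tasks, which can tolerate much more noise (Gong et al., 2026).

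**Sparsity.** For $m\gtrsim k\log n$, Zhang & Li (2023) determined the required $\log\mathrm{SNR}$ up to constant factors. Their range does not reach $m=2k$.

**Techniques.** Our upper bound on the margin is a soft-covering argument in the spirit of Wyner (1975). Second moments of permutation averages are familiar from the broken-sample problem (Bai & Hsing, 2005). Studying an orbit through its invariant spherical harmonics is an idea from cubature (Sobolev, 1962). We combine these ideas to show that one permutation orbit meets a very thin union of tubes.

### 1.1. Contributions of this paper

The first three results below hold under the assumptions of §2: $A$ is Gaussian, $k/m\to\alpha\in[0,1)$, $n$ is at most polynomial in $m$ and, if $k<n$, the $k$ non-zero entries of $x^*$ have magnitude $\Omega(k^{-3/2}\|x^*\|)$.

**The margin.** Theorem 1 determines $\theta$ up to a factor $1+o_P(1)$. Two special cases are as follows, where $\mathcal E_m$ converges in law to a standard exponential variable. If $k=n$, then

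$$\theta\sim\begin{cases}\sqrt{8\pi(1-\alpha)}\;\mathcal E_m\,m^{-5/2},&\alpha<3/5,\\[2pt] \sqrt{1-\alpha}\;\alpha^{\alpha/(2-2\alpha)}\,(e/m)^{m/(m-n)},&\alpha>3/5.\end{cases}\tag{4}$$

At the uniqueness threshold $m=2k$, with $n/k\to\infty$,

$$\theta\sim\min\Big\{2\sqrt\pi\,\mathcal E_m\,m^{-5/2},\ \frac{e}{4mn}\Big\}.\tag{5}$$

So at this threshold the unknown support costs nothing in margin until $n$ is of order $m^{3/2}$.

**Worst-case noise.** Condition (3) allows relative noise of about $\theta^2/2$. The true tolerance of (2) lies between $\sin(\theta/2)$ and $\sin\theta$ (Proposition 1), so Theorem 1 determines it within a factor $2+o(1)$.

**Gaussian noise.** Theorem 2 gives the threshold for (2) to return $(\Pi^*,K^*)$. In the setting of (5), it is $\mathrm{SNR}\sim8m^2n^2/e^2$. Under a Gaussian prior on the signal, no estimator improves on the threshold by more than a constant factor. For $k=n$ the exponents compare as follows.

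| Requirement | Threshold for $\log\mathrm{SNR}/\log m$ |
|---|---|
| Condition (3) holds | $\max\{10,\ 4/(1-\alpha)\}$ |
| (2) succeeds for all noise of the same norm | $\max\{5,\ 2/(1-\alpha)\}$ |
| (2) succeeds for Gaussian noise | $\max\{4,\ 2/(1-\alpha)\}$ |

To our knowledge, only the last row at $\alpha=0$ was known.

**A broader picture.** Theorem 3 shows that the packing term limits the margin of typical signals, within a factor $2+o(1)$, for every matrix whose permuted subspaces are distinct and $k$-dimensional.

## 2. The margin

All angles are taken between lines or subspaces and lie in $[0,\pi/2]$. We begin with the quantity that a condition such as (3) tries to estimate.

**Definition 1.** The *noise radius* $r^*$ is the supremum of all $r$ such that, whenever $\|\epsilon\|<r\|y\|$, every minimizing subspace in (2) contains $y$.

**Proposition 1.** *For any $A$, if some $R(\Pi A_K)$ does not contain $y$, then $\sin(\theta/2)\le r^*\le\sin\theta$.*

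*Proof.* If $\|\epsilon\|<\|y\|\sin(\theta/2)$, then $\angle(\bar y,y)<\theta/2$. So $\bar y$ makes an angle less than $\theta/2$ with each subspace containing $y$, and an angle greater than $\theta/2$ with each other subspace. For the upper bound, let $\bar y$ be the projection of $y$ on a subspace attaining $\theta$. $\square$

It remains to find $\theta$. We work in the following model.

**The Standing Assumptions**

* **(A1)** $A$ has independent $\mathcal N(0,1)$ entries, and $x^*\ne0$ and $\Pi^*$ do not depend on $A$.
* **(A2)** $m\to\infty$, $k/m\to\alpha\in[0,1)$, and $1\le k\le n\le m^{C_0}$.
* **(A3)** If $k<n$, then $|x_i^*|\ge c_0k^{-3/2}\|x^*\|$ for all $i\in K^*$.

Here $c_0,C_0>0$ are arbitrary constants. Independent standard Gaussian non-zero entries satisfy (A3) with probability $1-O(c_0)$, so the results cover them too.

The constants $c,C>0$ below may depend on $\alpha,c_0,C_0$ and may change between lines. "With high probability" (w.h.p.) means with probability tending to one. In proofs we take $\Pi^*=I$ and $\|x^*\|=1$. We also apply permutations to the data, using $\angle(z,R(\Pi^{-1}A_K))=\angle(\Pi z,R(A_K))$.

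Put

$$q=m-k,\qquad N=m!\binom nk,\qquad H(a,b)=\Big(\frac{(a+b)^{a+b}}{a^ab^b}\Big)^{1/2},\qquad H=H(q,k),$$

and let $\Delta=\min_{i\ne j}|y_i-y_j|$. The two competing scales are

$$s_{\rm swap}=\sqrt{\frac{2q}m}\;\frac{\Delta}{\|y\|},\qquad s_{\rm pack}=(NH)^{-1/q}.\tag{6}$$

Since $1\le H\le2^{m/2}$, we have

$$s_{\rm pack}\asymp m^{-m/q}(n/k)^{-k/q}.\tag{7}$$

Thus $m^{-C}\le s_{\rm pack}\le C/m$, and $s_{\rm pack}=m^{-1+o(1)}$ when $\alpha=0$.

We collect tools in §2.1. We then find a competitor at angle about $s_{\rm pack}$ (§2.2), and show that closer competitors barely move $y$ (§2.3). These facts give the main theorem in §2.4.

### 2.1. Spheres and symmetric functions

**Random projections.** Let $\xi_{a,b}$ be the length of the projection of a uniform point of $\mathbb S^{a+b-1}$ on a fixed $a$-dimensional subspace. The Chernoff bound of Dasgupta & Gupta (2003, Lemma 2.2) gives

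$$\Pr(\xi_{a,b}\le x)\le H(a,b)\,x^a\qquad(x>0).\tag{8}$$

It also shows that $\xi_{a,b}^2$ is within any fixed distance of $a/(a+b)$, except with probability exponentially small in $a+b$. The function $H(a,b)$ is symmetric, increasing in each variable, and at most $(e(a+b)/a)^{a/2}$.

The density of $\xi_{a,b}$ is $2x^{a-1}(1-x^2)^{b/2-1}/\mathrm B(a/2,b/2)$. By Stirling's formula,

$$\Pr(\xi_{a,b}\le x)=H(a,b)\,x^a\,e^{o(m)}\qquad\text{if }a,b\ge1,\ a+b=m,\ x\to0.\tag{9}$$

We use three more standard facts.

* **(F1)** With probability at least $1-2e^{-t^2/2}$, all singular values of an $m\times k$ standard Gaussian matrix are within $\sqrt k+t$ of $\sqrt m$ (Davidson & Szarek, 2001).
* **(F2)** Under (A2), a uniformly random orthogonal projection $P$ of rank $q$ satisfies, w.h.p., $\|Pv\|\ge c\|v\|$ for all $cm$-sparse $v$ (Baraniuk et al., 2008).
* **(F3)** For $y\sim\mathcal N(0,I_m)$, the variable $\mathcal E_m=m^2\Delta/(2\sqrt\pi)$ converges in law to a standard exponential variable (Silverman & Brown, 1978).

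**Spherical harmonics.** Give $\mathbb S^{m-1}$ its uniform probability measure. Let $\mathcal H_l$ be the space of spherical harmonics of degree $l$, let $D_l$ be its dimension, and let $f_l$ be the component of $f$ in it. The projection on $\mathcal H_l$ has kernel $D_lG_l(v\cdot v')$, where $G_l$ is the Gegenbauer polynomial with $G_l(1)=1$. The formulas of Laplace and Poisson (Müller, 1966) state that

$$G_l(t)=\mathbb E\big(t+i\zeta\sqrt{1-t^2}\big)^l,\qquad \sum_{l\ge0}\kappa^lD_lG_l(t)=\frac{1-\kappa^2}{(1-2\kappa t+\kappa^2)^{m/2}},\tag{10}$$

where $\zeta$ is one coordinate of a uniform point of $\mathbb S^{m-2}$ and $|\kappa|<1$. In particular $|G_l|\le1$ on $[-1,1]$.

Let $d_l$ be the dimension of the $\mathcal S_m$-invariant part of $\mathcal H_l$. Symmetric polynomials are freely generated in degrees $1,\dots,m$. Molien's formula and the decomposition of polynomials into harmonics therefore give

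$$M(\kappa):=\prod_{j=1}^m\frac1{1-\kappa^j}=\frac1{m!}\sum_\Pi\frac1{\det(I-\kappa\Pi)},\qquad\sum_{l\ge0}d_l\kappa^l=(1-\kappa^2)M(\kappa).\tag{11}$$

For $0\le\kappa<1$, the inequality $1-\kappa^i\ge i\kappa^{i-1}(1-\kappa)$ yields

$$\log M(\kappa)\le\sum_{i\ge1}\frac{\kappa^i}{i(1-\kappa^i)}\le\frac{2\kappa}{1-\kappa}.\tag{12}$$

By (11), $d_l$ counts the non-negative integer solutions of $3a_3+\dots+ma_m\le l$. Attach a unit cube to each solution and compare with the volume of a simplex. Since $D_l\ge\binom{l+m-2}{m-2}\ge l^{m-2}/(m-2)!$, we obtain for $l\ge1$

$$d_l\le\frac{2(l+m^2)^{m-2}}{(m-2)!\,m!},\qquad\frac{d_l}{D_l}\le\frac2{m!}\Big(1+\frac{m^2}l\Big)^m.\tag{13}$$

Define $\mathsf Sf(v)=\frac1{m!}\sum_\Pi f(\Pi v)$. On $\mathcal H_l$, this is an orthogonal projection of rank $d_l$. By Schur's lemma, the average of its conjugates over the orthogonal group is the scalar $d_l/D_l$. This has two consequences.

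**Lemma 1.** *i) If the law of a random function $f\in L^2(\mathbb S^{m-1})$ is orthogonally invariant, then*

$$\mathbb E\Big\|\mathsf Sf-\int f\Big\|_2^2=\sum_{l\ge1}\frac{d_l}{D_l}\,\mathbb E\|f_l\|_2^2.\tag{14}$$

*ii) If the joint law of two unit vectors $u,v$ is orthogonally invariant, then for $0<\tau\le1$,*

$$\sum_\Pi\Pr\big(\sin\angle(\Pi u,v)\le\tau\big)\le2\,m!\,\tau^me^{4/\tau^2}.\tag{15}$$

*Proof.* Part i) is the preceding observation applied to $\langle\mathsf Sf_l,f_l\rangle$. Applying it to the projection kernels at $u$ and $v$ gives

$$\frac1{m!}\sum_\Pi\mathbb E\,D_lG_l(\Pi u\cdot v)=d_l\,\mathbb E\,G_l(u\cdot v)\le d_l.$$

Multiply by $\kappa^l$, where $\kappa=\sqrt{1-\tau^2}$, and sum over $l$. By (10)–(12),

$$\frac1{m!}\sum_\Pi\mathbb E\,(1-2\kappa\,\Pi u\cdot v+\kappa^2)^{-m/2}\le M(\kappa)\le e^{4/\tau^2}.$$

The integrand is at least $\tau^{-m}$ when $\Pi u\cdot v\ge\kappa$. Apply Markov's inequality, and repeat with $-v$ in place of $v$. $\square$

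### 2.2. The packing obstruction

By (9), $N$ tubes of radius $s_{\rm pack}$ around $k$-dimensional subspaces have total measure $e^{o(m)}$. The next proposition shows that slightly thicker tubes do capture the data, although all of them come from a single matrix.

Here and in §2.3 we write $z=y+\sigma w$, where $w\sim\mathcal N(0,I_m)$ is independent of $A$. The margin corresponds to $\sigma=0$.

**Proposition 2.** *Assume (A1), (A2) and $\alpha>0$. Let $\sigma\ge0$ and fix $\eta\in(0,1)$. W.h.p. there is a pair $(\Pi,K)$ with $\Pi\ne I$ such that*

$$\sin\angle(\Pi z,R(A_K))\le s:=(1+\eta)s_{\rm pack}.$$

*Proof.* We construct a function $f$ supported on the tubes, and show that $\mathsf Sf$ is close to $1$.

*Step 1: decoupling.* Let $y'\sim\mathcal N(0,I_m)$ be independent of everything else, and put $A'=A+(y'-y)x^{*\top}$. This is a standard Gaussian matrix independent of $z$, and it agrees with $A$ on $(x^*)^\perp$.

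For each $K$, fix a $(k-1)$-dimensional space of vectors that are supported in $K$ and orthogonal to $x^*$. Let $V_K$ be its image under $A'$, so that $V_K\subset R(A_K)\cap R(A'_K)$. The tubes

$$T_K=\{v\in\mathbb S^{m-1}:\operatorname{dist}(v,V_K)\le s\}$$

all have the same measure $p$. By (9) and $s\ge m^{-C}$,

$$Np=N\,H(q+1,k-1)\,s^{q+1}e^{o(m)}=(1+\eta)^qe^{o(m)}.\tag{16}$$

Put $j_0=\lceil m^{9/10}\rceil$ and $\Lambda=n^{2j_0}=e^{o(m)}$. Define

$$F=\sum_K\mathbf 1_{T_K},\qquad f=\frac{F\,\mathbf 1\{F\le\Lambda\}}{\binom nk\,p}.$$

The function $f$ is independent of $z$, its law is orthogonally invariant, and $\int f\le1$.

*Step 2: $\mathbb E\int f\to1$.* Fix $K$, and draw $v$ uniformly from $T_K$. It suffices to show that $F(v)\le\Lambda$ w.h.p., uniformly in $K$. Write

$$v=\sqrt{1-r^2}\,v_0+rv_1,\tag{17}$$

where $0\le r\le s$, the vector $v_0$ is uniform on the sphere of $V_K$, and $v_1$ is a unit vector orthogonal to $V_K$.

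If $J\subset K$ has size $k-j_0$, then $V_K\cap R(A'_J)^\perp$ has dimension at least $j_0-1$. Projecting on this space and using (8) gives

$$\Pr\big(\operatorname{dist}(v,R(A'_J))<m^{-1/5}\big)\le\big(Cm^{1/20-1/5}\big)^{j_0-1}.$$

There are at most $(em^{1/10})^{j_0}$ such sets $J$, and $\frac1{10}+\frac1{20}<\frac15$. So w.h.p. all these distances are at least $m^{-1/5}$.

Condition on such a pair $(A'_K,v)$, and consider $K'$ with $j=|K'\setminus K|\ge j_0$. The component of $v$ in the $(q+j)$-dimensional space $R(A'_{K\cap K'})^\perp$ has length at least $m^{-1/5}$. The projections of the $j$ new columns span a uniformly random subspace of that space. Hence (8) gives

$$\Pr(v\in T_{K'})\le H(q,j)\,(sm^{1/5})^q\le Hs^qm^{q/5}.$$

The sum over all such $K'$ is at most $(1+\eta)^qm^{q/5}/m!=o(1)$. At most $\Lambda$ supports have $|K'\setminus K|<j_0$, which proves the claim.

*Step 3: high degrees.* Put $l_0=m^2\log m$. We have $\|f\|_2^2\le\|f\|_\infty\le\Lambda/(\binom nkp)$. By (13) and (16), the degrees $l>l_0$ contribute to (14) at most

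$$\frac{2e^{m/\log m}\,\Lambda}{Np}=o(1).$$

*Step 4: low degrees.* Given $A'$, draw $v,v'$ independently with density $F/(\binom nkp)$, which dominates $f$. Put $t=|v\cdot v'|$. With an independent $\zeta$ as in (10), define $\rho\in[0,1]$ by

$$1-\rho^2=(1-t^2)(1-\zeta^2).$$

Laplace's formula gives $\mathbb E\|f_l\|_2^2/D_l\le\mathbb E|G_l(t)|\le\mathbb E\rho^l$. By (11) and (13), the degrees $1\le l\le l_0$ therefore contribute at most

$$\mathbb E\min\big\{M(\rho)-1,\ (C\log m)^m\big\}.$$

Condition on $v'$ and on the tube from which $v$ is drawn. By (17), $t\le|v_0\cdot v'|+s$. The first term is stochastically dominated by the absolute value of a coordinate of a uniform point of $\mathbb S^{k-2}$. By (8), a coordinate $\zeta_d$ of a uniform point of $\mathbb S^{d-1}$ satisfies

$$\Pr(1-\zeta_d^2\le x^2)\le\sqrt{ed}\,x^{d-1}.$$

Since $k\ge cm$, it follows that $\Pr(\rho>\delta)\le e^{-c_\delta m}$ for each fixed $\delta\in(0,1)$. If $\rho>1-m^{-1/2}$, then one of $1-t^2$ and $1-\zeta^2$ is at most $2m^{-1/4}$, and this has probability at most $m^{-cm}$. By (12), the low degrees contribute at most

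$$\big(e^{2\delta/(1-\delta)}-1\big)+e^{2\sqrt m-c_\delta m}+m^{-cm}(C\log m)^m.$$

Letting $m\to\infty$ and then $\delta\to0$ shows that their contribution is $o(1)$.

*Step 5: conclusion.* The vector $u=z/\|z\|$ is uniform and independent of $f$. By (14) and Steps 2–4, $\mathsf Sf(u)\to1$ in probability. The term of $\mathsf Sf(u)$ with $\Pi=I$ has mean at most $1/m!$. So w.h.p. $f(\Pi u)>0$ for some $\Pi\ne I$, and then $\Pi u$ lies in some $T_K$. $\square$

### 2.3. Competitors below the packing scale

**Proposition 3.** *Assume (A1)–(A3) and $0\le\sigma\le1$. There is a constant $L\ge1$ with the following property. Fix $\eta\in(0,1)$, and let $s$ be deterministic with*

$$m^{-O(1)}\le s\le\min\{m^{-2},(1-\eta)s_{\rm pack}\}.$$

*Then w.h.p. every pair $(\Pi,K)$ with $\sin\angle(\Pi z,R(A_K))\le s$ satisfies*

$$K=K^*\qquad\text{and}\qquad\sin\angle(\Pi z,y)\le Ls.$$

*Proof.* Divide $z$ by $\sqrt{1+\sigma^2}$, so that it is standard Gaussian. Let $x_K^*$ be $x^*$ with the entries outside $K$ set to zero. Put $g=Ax_K^*/\|x_K^*\|$, or let $g$ be a column of $A_K$ if $x_K^*=0$. Then

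$$g=az+bw',\qquad a=\frac{\|x_K^*\|}{\sqrt{1+\sigma^2}},\qquad b=\sqrt{1-a^2}\ge\|x^*-x_K^*\|,$$

where $w'$ is standard Gaussian and independent of $z$. The space $R(A_K)$ is spanned by $g$ and $k-1$ standard Gaussian vectors independent of $(z,g)$. Consequently

$$\sin\angle(\Pi z,R(A_K))=\phi\,\xi,\qquad\phi:=\sin\angle(\Pi z,g),\tag{18}$$

where, given $(z,g)$, the variable $\xi$ has the law of $\xi_{q,k-1}$. For $K=K^*$ we have $g=y$. We count the pairs with $\phi\xi\le s$, splitting at $\phi=\tau_0:=m^{-1/4}$.

*Step 1: large $\phi$.* By (8), (15) and integration by parts,

$$\sum_\Pi\Pr(\phi\xi\le s,\ \phi>\tau_0)\le Hs^q\,m!\Big(1+2q\int_{\tau_0}^1\tau^{k-1}e^{4/\tau^2}d\tau\Big).$$

The sum over $K$ is at most $(1-\eta)^q(1+2qe^{4\sqrt m})=o(1)$.

*Step 2: counting small values of $\phi$.* Let $\mathcal G_K$ be the event that $\|z\|$ and $\|g\|$ lie in $[c\sqrt m,3\sqrt m]$. Apply (F1) to $z$, to $A_{K^*}$ and to each column of $A$. This shows that w.h.p. all the $\mathcal G_K$ hold simultaneously.

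We claim that for $s\le\tau\le\tau_0$,

$$\sum_\Pi\Pr(\phi\le\tau,\ \mathcal G_K)\le C^m\Big[(m\tau)^m+\Big(\frac\tau{b+\tau}\Big)^m\Big].\tag{19}$$

On the event in question, $\|\Pi z-tg\|\le6\tau\sqrt m$ for some $t$ in a fixed grid of at most $C/\tau$ points with $c\le|t|\le C$. For fixed $t$, the vector $Z=\Pi z-tg$ is centered Gaussian with covariance

$$\Sigma=(\Pi-taI)(\Pi-taI)^\top+t^2b^2I.$$

Hence

$$\Pr(\|Z\|\le6\tau\sqrt m)\le e^{18m}\,\mathbb Ee^{-\|Z\|^2/(2\tau^2)}=e^{18m}\tau^m\det(\Sigma+\tau^2I)^{-1/2}.$$

Choose $h=c(b+\tau)\le1/2$ with $h^2\le t^2b^2+\tau^2$. Let $\kappa$ be the point of $[-1+h,1-h]$ nearest to $ta$. Each eigenvalue $\omega$ of $\Pi$ has modulus one, so $|\omega-\kappa|\le|\omega-ta|+h$. It follows that

$$\det(\Sigma+\tau^2I)^{-1/2}\le\frac{2^{m/2}}{\det(I-\kappa\Pi)}.$$

By (11) and $(1-h)^j\le1/(1+jh)$,

$$\sum_\Pi\frac1{\det(I-\kappa\Pi)}\le\prod_{j=1}^m\frac j{1-(1-h)^j}\le\Big(m+\frac1h\Big)^m.$$

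The grid has polynomial size, so (19) follows.

*Step 3: summing over small $\phi$.* On a dyadic range $\tau/2<\phi\le\tau$, the conditional probability of $\phi\xi\le s$ is at most $H(2s/\tau)^q$. There are $O(\log m)$ such ranges between $s$ and $\tau_0$. So (19) gives, for any $s_0\ge s$,

$$\sum_\Pi\Pr(\phi\xi\le s,\ s_0<\phi\le\tau_0,\ \mathcal G_K)\le C^m\Big[m^ms^q\tau_0^k+\Big(\frac s{b+s_0}\Big)^q\Big].\tag{20}$$

For $K=K^*$ take $s_0=Ls$. For $K\ne K^*$ take $s_0=s$. In the latter case, (19) at $\tau=s$ shows that the same bound also covers the range $\phi\le s$.

The first terms in (20), summed over $K$, are at most $C^m(s/s_{\rm pack})^qm^{-k/4}$. If $\alpha>0$, the last factor makes this $o(1)$. If $\alpha=0$, it is $o(1)$ because $s/s_{\rm pack}\le m^{-1+o(1)}$.

For $K=K^*$, the second term is at most $C^mL^{-q}$. This is $o(1)$ when $L$ is a sufficiently large constant.

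It remains to sum the second terms over $K\ne K^*$. At most $2^k(en/j)^j\le C^k(n/k)^j$ supports miss exactly $j$ elements of $K^*$. For each of them, (A3) gives $b\ge c_0\sqrt j\,k^{-3/2}$. With $Q=(n/k)^{k/q}$, the sum is thus at most

$$\sum_{j=1}^k\big(C\,s\,Q^{j/k}\,k^{3/2}j^{-1/2}\big)^q.$$

If $j\ge k/4$, then (7) bounds the base by

$$Cks_{\rm pack}Q\le C\,\frac km\,m^{-k/q}\le\frac C{\log m}.$$

If $j<k/4$, we use $s\le(m^{-2})^{3/4}s_{\rm pack}^{1/4}\le Cm^{-7/4}Q^{-1/4}$, which bounds the base by $Cm^{-1/4}$. So this sum is also $o(1)$. $\square$

### 2.4. The margin in Gaussian unlabeled sensing

**Theorem 1.** *Under (A1)–(A3),*

$$\frac{\sin\theta}{\min\{s_{\rm swap},s_{\rm pack}\}}\longrightarrow1\quad\text{in probability},$$

*and $m^{5/2}s_{\rm swap}$ converges in law to an exponential variable of mean $\sqrt{8\pi(1-\alpha)}$.*

*Proof.* The last statement follows from (F3) and $\|y\|\sim\sqrt m$.

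Take $\sigma=0$ in (18). Almost surely $\xi>0$, and $\phi>0$ unless $(\Pi,K)=(I,K^*)$. So $\theta$ is the least angle over all other pairs.

For every $\Pi$ we have $\|\Pi y+y\|\ge2|\sum_iy_i|/\sqrt m$, and the right-hand side exceeds $m^{-1/4}$ w.h.p. Thus $\Pi y$ cannot be nearly opposite to $y$. Since $\|\Pi y\|=\|y\|$, w.h.p. and uniformly in $\Pi$,

$$\sin\angle(\Pi y,y)\le m^{-1}\ \Longrightarrow\ \|\Pi y-y\|=(1+o(1))\,\|y\|\sin\angle(\Pi y,y).\tag{21}$$

*Upper bound.* Let $\Pi$ swap the two closest entries of $y$. It depends only on $y$, and $\|\Pi y-y\|=\sqrt2\,\Delta$. By (18), (21) and the concentration of $\xi$,

$$\sin\theta\le(1+o_P(1))\,s_{\rm swap}.$$

If $\alpha>0$, Proposition 2 also gives $\sin\theta\le(1+o_P(1))s_{\rm pack}$. If $\alpha=0$, then $s_{\rm swap}<s_{\rm pack}$ w.h.p.

*Lower bound.* Fix $\eta\in(0,1)$. Put $\lambda=\log\log m$ and

$$s=\min\{\lambda m^{-5/2},(1-\eta)s_{\rm pack}\}.$$

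W.h.p. $s\ge(1-\eta)\min\{s_{\rm swap},s_{\rm pack}\}$, so we need only consider the case $\sin\theta\le s$.

By Proposition 3 and (21), the margin is then attained at a pair $(\Pi,K^*)$ with $\Pi\ne I$ and $\|\Pi y-y\|\le C\lambda m^{-2}$. Such a permutation moves only entries lying within $C\lambda m^{-2}$ of another entry. The expected number of these entries is $O(\lambda)$, so w.h.p. there are at most $\lambda^2$ of them. At most $\lceil\lambda^2\rceil!\le m$ permutations qualify, and $y$ determines which ones.

Conditionally on $y$, a union bound shows that w.h.p. all of them have $\xi\ge(1-\eta)\sqrt{q/m}$. Each also has $\|\Pi y-y\|\ge\sqrt2\,\Delta$. By (18) and (21), $\sin\theta\ge(1-\eta-o(1))s_{\rm swap}$. Since $\eta$ is arbitrary, the proof is complete. $\square$

Stirling's formula gives

$$s_{\rm pack}\sim\sqrt{q/m}\;(k/m)^{k/(2q)}\,(e/m)^{m/q}\binom nk^{-1/q},$$

from which (4) and (5) follow. Combining Theorem 1 with Proposition 1 shows how far (3) can be improved.

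**Corollary 1.** *Assume (A1)–(A3) and put $s_*=\min\{s_{\rm swap},s_{\rm pack}\}$. Then*

$$1-\cos\theta=\big(\tfrac12+o_P(1)\big)s_*^2,\qquad\big(\tfrac12-o_P(1)\big)s_*\le r^*\le\big(1+o_P(1)\big)s_*.$$

## 3. Gaussian noise

An adversary can put all of the noise on one pair of entries, while random noise is spread over $m$ entries. As a result the swap scale grows from $m^{-5/2}$ to $m^{-2}$. The packing scale changes only by a constant factor.

Let $\epsilon=\sigma w$, with $w\sim\mathcal N(0,I_m)$ independent of everything else, and put

$$\sigma_{\rm pack}=\sqrt{m/q}\;s_{\rm pack}.$$

We say that (2) *succeeds* if $(\Pi^*,K^*)$ is its only minimizer. In that case the estimation error on $K^*$ is $(\Pi^*A_{K^*})^\dagger\epsilon$, the form obtained by Peng et al. (2021).

**Theorem 2.** *Assume (A1) and (A2), and fix $\eta\in(0,1)$. In i) and ii), assume also (A3) and $\|x^*\|=1$, so that $\mathrm{SNR}=\sigma^{-2}$.*

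*i) If $\sigma m^2\to0$ and $\sigma\le(1-\eta)\sigma_{\rm pack}$, then (2) succeeds w.h.p.*

*ii) If $\sigma m^2\to\infty$ or $\sigma\ge(1+\eta)\sigma_{\rm pack}$, then (2) fails w.h.p.*

*iii) Let $\Pi^*$ and $K^*$ be uniform and let the non-zero entries of $x^*$ be $\mathcal N(0,1/k)$, all independently. There is a constant $C_1$ such that, if $\sigma m^2\to\infty$ or $\sigma\ge C_1\sigma_{\rm pack}$, every estimator returns $(\Pi^*,K^*)$ with probability $o(1)$.*

*Proof.* Let $P$ be the projection on $R(A_{K^*})^\perp$, and let $z=y+\sigma w$. When $\|x^*\|=1$ and $\sigma\to0$,

$$\sin\angle(z,R(A_{K^*}))=\frac{\sigma\|Pw\|}{\|z\|}=(1+o_P(1))\,\sigma\sqrt{q/m}.\tag{22}$$

*Part i).* Put

$$s=\max\big\{(1+\eta)\sigma\sqrt{q/m},\ m^{-2}s_{\rm pack}\big\}.$$

Then $s=o(m^{-2})$ and $m^{-C}\le s\le(1-\eta^2)s_{\rm pack}$. By (22) and Proposition 3, w.h.p. every pair that fits $z$ at least as well as the true pair has $K=K^*$ and $\sin\angle(\Pi z,y)\le Ls$.

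Consider such a $\Pi\ne I$. Let $J$ be the set of indices it moves, and put $d=\Pi y-y$. Since $\angle(\Pi z,\Pi y)=O(\sigma)$ w.h.p., (21) gives $\|d\|=o(m^{-3/2})$. Also $\|d\|^2\ge|J|\Delta^2$. By (F3), w.h.p. $|J|\le cm$ for all such $\Pi$, with $c$ as in (F2).

Fix a small $\delta>0$. Given $A$, both $w_i$ and $(Pw)_i$ are centered Gaussians of variance at most one. Each difference $y_i-y_j$ has bounded density. Hence, with probability $1-O(m^2\sigma/\delta)$,

$$\sigma\max\{|w_i|,|(Pw)_i|\}\le\delta\,|y_i-y_j|\qquad\text{for all }i\ne j.$$

On this event, $\sigma\|w_J\|$ and $\sigma\|(Pw)_J\|$ are both at most $\delta\|d\|$. The vector $v=\Pi z-z$ is supported in $J$ and satisfies $\|v\|\ge(1-2\delta)\|d\|$. By (F2),

$$\|P\Pi z\|^2-\|Pz\|^2=\|Pv\|^2+2\sigma\langle v,Pw\rangle\ge\big(c^2(1-2\delta)-2\delta\big)\|v\|\,\|d\|.$$

This is positive for small $\delta$, which contradicts the choice of $\Pi$.

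*Parts ii) and iii) when $\sigma m^2\to\infty$.* This obstruction is known (Lufkin et al., 2024), and we include the short argument. The success probability of (2) does not depend on $\Pi^*$, so in both parts we may take $\Pi^*$ uniform. Reveal $x^*$ to the estimator. The optimal rule then matches entries by rank, and it succeeds only if $Ax^*$ and $Ax^*+\sigma w$ have the same ordering.

Split the indices into a fixed number $r$ of nearly equal groups. By (F3), w.h.p. the two closest entries of $Ax^*$ in each group differ by at most $\sigma$. The noise reverses these $r$ pairs independently, each with probability at least $1/5$. So the success probability is at most $(4/5)^r+o(1)$, for every $r$.

By passing to subsequences, we may now assume $\sigma=O(m^{-2})$. In both remaining cases, (7) then forces $\alpha>0$.

*Rest of part ii).* W.h.p. the sine in (22) exceeds $(1+\eta/2)s_{\rm pack}$. Proposition 2 supplies a competitor whose sine is at most $(1+\eta/4)s_{\rm pack}$.

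*Rest of part iii).* Given $A$ and $(\Pi^*,K^*)=(\Pi,K)$, the vector $\bar y$ is centered Gaussian with covariance

$$\Pi A_KA_K^\top\Pi^\top/k+\sigma^2I.$$

Its density is at most $C^m\sigma^{-q}$ if the least singular value of $A_K$ is at least $c\sqrt m$. W.h.p. $K^*$ has this property, and $\bar y$ lies in the ball of radius $2\sqrt m$, whose volume is at most $C^m$. For fixed $A$, the $N$ decision regions of an estimator are disjoint. Its success probability is therefore at most

$$o(1)+\frac{C^m\sigma^{-q}}N\le o(1)+(C\sigma_{\rm pack}/\sigma)^q.$$

This tends to zero when $C_1$ is large enough. $\square$

## 4. A broader picture

One may hope that a carefully designed matrix has a much larger margin. The swap term does depend on the design: for $n=1$, the column $(1,2,\dots,m)^\top$ has a margin of order $m^{-3/2}$. The packing term is far more rigid, as the classical sphere-packing argument shows.

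**Theorem 3.** *Assume (A2) and fix $\eta\in(0,1)$. Let $A$ be any matrix for which the $N$ subspaces $R(\Pi A_K)$ are distinct and $k$-dimensional. Choose $K^*$ uniformly, and choose $y$ uniformly on the unit sphere of $R(\Pi^*A_{K^*})$. Then, uniformly in $A$,*

$$\Pr\big(\sin(\theta/2)>(1+\eta)s_{\rm pack}\big)\le(1+\eta)^{-q}e^{o(m)}.$$

*Proof.* Define $t\in(0,\pi/4)$ by $\sin t=(1+\eta)s_{\rm pack}$, and put $p=\Pr(\xi_{q,k}\le\sin t)$. Let $W$ be one of the $N$ subspaces. Almost every unit vector of $W$ lies in none of the others. Call such a vector *good* if its margin exceeds $2t$, and let $\beta_W$ be the proportion of good vectors.

Let $U_W$ be the set of unit vectors within angle $t$ of $W$ whose normalized projection on $W$ is good. For a uniform unit vector, the angle to $W$ and the direction of the projection are independent. So $U_W$ has measure $p\beta_W$.

A vector of $U_W$ makes an angle greater than $t$ with every other subspace. Hence the sets $U_W$ are disjoint, and

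$$\frac1N\sum_W\beta_W\le\frac1{Np}.$$

Permuting $y$ does not change its margin, so the left-hand side is the probability in the statement. By (9), $Np=(1+\eta)^qe^{o(m)}$. $\square$

Thus, whenever the packing term is the smaller one in Theorem 1, the margin of a Gaussian matrix is within a factor $2+o(1)$ of the best typical margin in this class. This includes $k=n$ with $\alpha>3/5$, and $m=2k$ with $n\gg m^{3/2}$.

## 5. Discussion and future work

For Gaussian matrices under (A1)–(A3), we found the margin with its leading constant, and the threshold of least squares under Gaussian noise. Three constants remain open: the position of $r^*$ between $\theta/2$ and $\theta$, the factor $2$ in Theorem 3, and the best $C_1$ in Theorem 2.

Our proofs do not cover $k/m\to1$, superpolynomial $n$, or missing measurements. The impossibility results concern selecting the correct subspace, which is the mechanism behind the stability theorem of Peng et al. (2021). They do not rule out approximate recovery of $x^*$ at higher noise levels.

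The permutation group enters Propositions 2 and 3 through its order and its Molien series. This suggests studying other finite groups of homomorphic sensing by the same method.
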